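# What Should a Fall Cost? Sharp Episodic Guarantees for Average Reward Reinforcement Learning with Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the Reset Cost used in average reward training controls the time-limited episodic return used in evaluation. RVI-SAC (Hisaki & Ono, 2024) tunes this cost to meet a target frequency of falls, but the resulting objective is not the episodic return. For horizon $H$ and any finite task whose reset dynamics mix in time $\tau$, we give (1) the exact worst-case ratio achieved by a frequency target, which is best at the target $1/H$, (2) a parameter-free Reset Cost that matches the best stationary policy up to $O(\tau\log(H/\tau))$ and earns a $1-1/e$ fraction of the optimum up to $O(\tau)$, and (3) a schedule of Reset Costs that is optimal among all policies up to $O(\tau\log H)$. The constant $1-1/e$ and the logarithmic loss are unavoidable. In comparison, no discount factor guarantees more than $1/2$, and no fixed Reset Cost guarantees any positive fraction.

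## 1. Introduction

Average reward reinforcement learning is designed for tasks that never end, whereas a locomotion episode ends when the robot falls. The usual remedy is to reset the environment after each fall and charge a Reset Cost. ATRPO (Zhang & Ross, 2021) fixes this cost by hand. RVI-SAC (Hisaki & Ono, 2024) treats it as the Lagrange multiplier of a constraint that limits the frequency of falls to $\epsilon$.

The trained policy is then scored by a different quantity, the total reward until the first fall or a time limit $H$. Hisaki & Ono use $\epsilon=10^{-3}$ and $H=1000$. This raises a question: **what does a Reset Cost guarantee about the episodic score, and which Reset Cost is right?**

For ergodic tasks without termination, the finite-horizon and average reward problems agree up to a bounded total error (Guo et al., 2021). Termination changes this in two ways. An early fall loses more than a late one, so a policy that cannot see the clock may lose a constant fraction of the score. Also, a fall just after a reset costs little in training but ruins an evaluation episode.

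We show that the second effect is captured by one number $\theta$, which can be read from the reset critic that RVI-SAC already maintains. The table lists the worst-case fraction of the optimal return, ignoring additive errors of order $\tau\log H$.

| Training objective | Worst-case fraction |
|---|---|
| Fixed Reset Cost | $0$ |
| Any discount factor | at most $1/2$ |
| Frequency target $\epsilon=z/H$ | $(1-e^{-\theta z})/\max\{1,z\}$ |
| Matched Reset Cost (Section 3.2) | $1-1/e$ |
| Scheduled Reset Cost (Section 3.3) | $1$ |

Our contributions are the following.

- We express the episodic return of any stationary policy, up to $O(\tau)$, through three average reward statistics. This gives a sharp guarantee for the adjustment rule of RVI-SAC.
- We introduce the Matched Reset Cost. It finds a nearly best stationary policy on every task satisfying the mixing assumption, and shows that the worst-case price of ignoring the clock is exactly the factor $1-1/e$.
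- We introduce the Scheduled Reset Cost, which reduces the finite-horizon problem to a scalar recursion. We also prove that every method that only chooses Reset Costs can lose $\Omega(\tau\log(H/\tau))$.

All bounds are independent of the numbers of states and actions.

## 2. Preliminaries

This section defines the evaluation and training problems. Appendix A lists further notation.

### 2.1. Markov Decision Process with Termination

A task has finite state and action sets, an initial distribution $\nu$, rewards $r(s,a)\in[0,1]$, and a substochastic kernel $p$. With probability $k(s,a)=1-\sum_{s'}p(s'|s,a)$, the agent *falls* into a terminal state $\dagger$. Let $T=\min\{t:S_t=\dagger\}$. The episodic return of a policy $\sigma$ is

$$J(\sigma)=\mathbb E_\sigma\sum_{t<T\wedge H}r(S_t,A_t),\qquad S_0\sim\nu .$$

We write $J^*$ for its maximum over all history-dependent policies, and $J^*_{\rm stat}$ for its maximum over stationary randomized policies.

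### 2.2. Average Reward Reinforcement Learning with Resets

The *reset MDP* has kernel $P(s'|s,a)=p(s'|s,a)+k(s,a)\nu(s')$. We assume the following throughout.

**Assumption 2.1.** There is an integer $\tau\ge1$ such that $\|P_\pi^\tau(s,\cdot)-P_\pi^\tau(s',\cdot)\|_{\rm TV}\le 1/2$ for all stationary $\pi$ and all $s,s'$.

This holds for some $\tau$ whenever the reset MDP is ergodic. It also permits transient states. Each stationary $\pi$ then has a unique stationary distribution $d_\pi$, an average reward $\rho^\pi=d_\pi r_\pi$, and a fall frequency $h^\pi=d_\pi k_\pi$.

For a Reset Cost $c\ge0$, let $g(c)=\max_\pi(\rho^\pi-ch^\pi)$. The average reward optimality equation for the reward $r-ck$ has a solution (Puterman, 1994, Section 8.4). Normalizing it by $\nu W_c=c$ turns the equation into

$$W_c(s)+g(c)=\max_a\Big\{r(s,a)+\sum_{s'}p(s'|s,a)W_c(s')\Big\}.\tag{1}$$

A stationary policy is **$c$-optimal** if it uses only maximizing actions. Such a policy satisfies $\rho^\pi-ch^\pi=g(c)$.

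### 2.3. Automatic Reset Cost Adjustment

The adjustment rule of RVI-SAC is a primal-dual method for maximizing $\rho^\pi$ subject to $h^\pi\le\epsilon$. We call $(\pi,c)$ a **rest point** if

$$\pi\text{ is $c$-optimal},\qquad h^\pi\le\epsilon,\qquad c\,(h^\pi-\epsilon)=0 .$$

Its policy solves the constrained problem, since $\rho^\sigma\le g(c)+c\epsilon=\rho^\pi$ for every feasible $\sigma$. We study exact solutions of this objective, without an entropy bonus.

## 3. Proposed Method

Section 3.1 relates the episodic return to average reward statistics and analyzes the existing rule. Sections 3.2 and 3.3 give two new rules, for stationary and time-dependent policies respectively.

### 3.1. Episodic Return Formula

For a stationary policy $\pi$, define

$$b^\pi=\sum_{t\ge0}\big(P_\pi^tk_\pi-h^\pi\big),\qquad \theta^\pi=\frac1{1+\nu b^\pi}.$$

The quantity $\nu b^\pi$ is the expected number of excess falls that follow a reset. It equals the mean of the exact reset critic at initial states minus its mean under $d_\pi$.

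We always have $0<\theta^\pi\le2$. One-state tasks have $\theta^\pi=1$. If $h^\pi=0$, then $\theta^\pi$ is the probability of never falling.

Let $\psi(x)=x/(1-e^{-x})$, with $\psi(0)=1$, and set

$$x^\pi=\theta^\pi Hh^\pi,\qquad \Phi(\pi)=\frac{\theta^\pi H\rho^\pi}{\psi(x^\pi)} .$$

For $h^\pi>0$, this reads $\Phi(\pi)=\rho^\pi(1-e^{-x^\pi})/h^\pi$.

**Theorem 3.1 (Episodic Return Formula).** Every stationary policy satisfies $|J(\pi)-\Phi(\pi)|\le19\tau$.

*Proof.* See Appendix C.

**Theorem 3.2 (Frequency Target).** Suppose some stationary policy has fall frequency zero, and let $\epsilon=z/H>0$. A rest point exists, and every rest point $(\pi,c)$ satisfies

$$J(\pi)\ \ge\ \frac{1-e^{-\theta^\pi z}}{\max\{1,z\}}\,J^*-21\tau .$$

*Proof.* See Appendix D.1.

The coefficient is sharp for all $z>0$ and $\theta\in(0,1]$ (Proposition 4.2). For each $\theta$, its unique maximizer is $z=1$, which is the setting used by Hisaki & Ono. However, it tends to zero with $\theta$. The constraint allows the agent to spend its budget of falls on reckless starts.

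### 3.2. Matched Reset Cost

To remove this weakness, we set the cost equal to the rate at which $\Phi$ trades average reward against fall frequency:

$$C(\pi)=\Phi(\pi)\,\psi'(x^\pi)=\theta^\pi H\rho^\pi\Big(\frac1{x^\pi}-\frac1{e^{x^\pi}-1}\Big).\tag{2}$$

The bracket is $1/2$ at $x^\pi=0$. Thus a policy that almost never falls is charged about half an episode's return per fall. We call $\pi$ **matched** if it is $C(\pi)$-optimal. This rule has no free parameter and no feasibility condition.

**Theorem 3.3 (Matched Reset Cost).** Let $H\ge2\tau$. A matched policy exists, and every matched policy $\pi$ satisfies

$$\text{(a)}\quad J(\pi)\ge(1-1/e)\,J^*-38\tau,$$

$$\text{(b)}\quad J(\pi)\ge J^*_{\rm stat}-\tau\log_2(H/\tau)-70\tau .$$

*Proof.* See Appendix D.2.

Equation (2) is only a first-order condition, and it treats $\theta$ as fixed. Two facts make the guarantee global. The function $\psi$ is convex, and a large Reset Cost forces the policy to nearly maximize its chance of surviving the initial transient (Lemma B.3).

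### 3.3. Scheduled Reset Cost

If the policy can observe the time, the cost of a fall should decrease as the episode proceeds. Choose deterministic $c$-optimal policies $\pi_c$ that are piecewise constant in $c$ (Lemma B.2), and define

$$w_c=1+\nu b^{\pi_c}-\min_s b^{\pi_c}(s).$$

If some policy started from $\nu$ never falls, we may use $w_c\equiv1$ instead. Define $c_0=0$ and

$$\int_{c_n}^{c_{n+1}}w_c\,dc=g(c_n).\tag{3}$$

For $w_c\equiv 1$, this is simply

$$c_{n+1}=c_n+g(c_n).$$

The **scheduled policy** $\sigma_{\rm sch}$ follows $\pi_{c_{H-1-t}}$ at time $t$.

**Theorem 3.4 (Scheduled Reset Cost).** The sequence $(c_n)$ is well defined and nondecreasing. With $\Lambda=\log_2(2H)$,

$$c_H-14\tau\Lambda\ \le\ J(\sigma_{\rm sch})\ \le\ J^*\ \le\ c_H+23\tau\Lambda .$$

*Proof.* See Appendix E.

Up to this error, the right Reset Cost is therefore the optimal return of a fresh episode in the time that remains. When falling can be avoided altogether, the scalar curve $g$ determines the optimal episodic return at every horizon to the same accuracy.

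## 4. Worst-Case Evaluation

We use explicit tasks to compare the rules and to test whether the bounds can be improved. Limits are taken as $H\to\infty$. The proofs are in Appendix F.

### 4.1. Comparative evaluation

**Proposition 4.1.** Each statement below holds on a sequence of one-state tasks that have $\tau=1$, an action that never falls, and $J^*\to\infty$.

1. Given any costs $c(H)\ge0$, the $c(H)$-optimal policy earns $o(J^*)$.
2. Given any $\gamma(H)\in[0,1)$, the policy that maximizes discounted reward until termination earns at most $(1/2+o(1))J^*$.
3. Every stationary policy earns at most $(1-1/e+o(1))J^*$.

On all these tasks, the target $\epsilon=1/H$ earns at least $(1-1/e-o(1))J^*$. On one-state tasks with a safe action, it therefore has a strictly better worst case than every discount factor. Part 3 shows that Theorem 3.3(a) is sharp.

### 4.2. Design evaluation

**Frequency target versus Matched Reset Cost**

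**Proposition 4.2.** For all $z>0$ and $\theta_0\in(0,1]$, there are two-state tasks satisfying the hypothesis of Theorem 3.2, with bounded $\tau$ and $J^*\to\infty$, and rest points for $\epsilon=z/H$, such that

$$\theta^\pi\to\theta_0,\qquad \frac{J(\pi)}{J^*}\to\frac{1-e^{-\theta_0z}}{\max\{1,z\}} .$$

For $z\ge1$, every matched policy earns $(1-o(1))J^*$ on the same tasks.

**Necessity of the logarithm**

**Proposition 4.3.** For all $\tau\ge1$ and $H\ge16\tau$, there is a task satisfying Assumption 2.1 in which one policy $\pi$ is the unique $c$-optimal policy for every $c\ge0$, and

$$J(\pi)\le J^*_{\rm stat}-\tfrac1{41}\tau\log_2(H/\tau)+40\tau .$$

On this task, every way of choosing Reset Costs produces the same behavior, even if it depends on the history. The order of the error is therefore optimal in Theorem 3.3(b), and also in Theorem 3.4 when $H\ge\tau^2$.

## 5. Related Works

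Zhang & Ross (2021) use a fixed Reset Cost, and Hisaki & Ono (2024) introduce the frequency constraint and the reset critic. Wan et al. (2025) find experimentally that the cost acts as a tuning parameter and leave its selection open. Dewanto & Gallagher (2021) compare absorbing and resetting models of episodic tasks. Guo et al. (2021) bound the gap between the finite-horizon and average reward problems when the evaluated MDP is itself ergodic. Here only the reset MDP mixes, and a constant-factor gap appears.

A one-state task is a single-unit dynamic pricing problem (Gallego & van Ryzin, 1994), where a fall is a sale at price $r/k$. In that case, (3) is ordinary dynamic programming. The constant $1-1/e$ is familiar there from fixed prices and single-threshold prophet inequalities (Ehsani et al., 2018), and we do not claim it as new in that setting. Our results cover arbitrary controlled state dynamics, where risk is delayed, falls cluster, and the agent controls the clustering.

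Exponential approximation of rare hitting times goes back at least to Aldous (1982), and $\theta$ plays the role of the extremal index (Leadbetter, 1983). Equation (1) is the standard link between average reward and shortest path problems (Bertsekas, 1998). Theorem 3.4 is related to averaging for singularly perturbed MDPs (Liu et al., 2001). That theory starts from a given decomposition into fast and slow transitions. Our bound needs no such decomposition and is uniform over state spaces.

## 6. Conclusion

We characterized what Reset Costs guarantee about the episodic return. A frequency target has its best guarantee at $1/H$ but is vulnerable to reckless starts. The Matched Reset Cost removes this weakness and attains the best ratio available to stationary policies. The Scheduled Reset Cost attains the full optimum up to a logarithmic term that cannot be removed.

The results concern exact solutions in finite tasks with nonnegative rewards, and are informative when $J^*\gg\tau\log H$. We have not optimized the constants or run experiments. Convergence of a learning algorithm that tracks (2), and the effect of an entropy bonus, remain open.

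## Impact Statement

This work is theoretical. It shows that a low long-run failure frequency can coexist with a high chance of failure just after a restart, which matters when that frequency is used as a safety measure.

## References

- Aldous, D. Markov chains with almost exponential hitting times. *Stochastic Processes and their Applications*, 13, 1982.
- Bertsekas, D. P. A new value iteration method for the average cost dynamic programming problem. *SIAM Journal on Control and Optimization*, 36, 1998.
- Bertsekas, D. P. and Tsitsiklis, J. N. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16, 1991.
- Dewanto, V. and Gallagher, M. Examining average and discounted reward optimality criteria in reinforcement learning. arXiv:2107.01348, 2021.
- Ehsani, S., Hajiaghayi, M., Kesselheim, T., and Singla, S. Prophet secretary for combinatorial auctions and matroids. *SODA*, 2018.
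- Gallego, G. and van Ryzin, G. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40, 1994.
- Guo, X., Hu, A., and Zhang, J. Theoretical guarantees of fictitious discount algorithms for episodic reinforcement learning and global convergence of policy gradient methods. arXiv:2109.06362, 2021.
- Hisaki, Y. and Ono, I. RVI-SAC: Average reward off-policy deep reinforcement learning. *ICML*, 2024.
- Leadbetter, M. R. Extremes and local dependence in stationary sequences. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65, 1983.
- Liu, R. H., Zhang, Q., and Yin, G. Nearly optimal control of singularly perturbed Markov decision processes in discrete time. *Applied Mathematics and Optimization*, 44, 2001.
- Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.
- Wan, Y., Korenkevych, D., and Zhu, Z. An empirical study of deep reinforcement learning in continuing tasks. arXiv:2501.06937, 2025.
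- Zhang, Y. and Ross, K. W. On-policy deep reinforcement learning for the average-reward criterion. *ICML*, 2021.

## Appendix A. Mathematical Notations

- Distributions are row vectors, functions are column vectors, and $\mathbf 1$ is the all-ones vector.
- Functions of the state are extended by zero at $\dagger$. Maxima and minima exclude $\dagger$.
- ${\rm sp}(f)=\max f-\min f$.
- We drop the policy index when it is clear.

Assumption 2.1 gives, for every stationary policy and every $f$,

$$\|P^tf-df\|_\infty\le{\rm sp}(P^tf)\le2^{-\lfloor t/\tau\rfloor}{\rm sp}(f),\qquad \sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=2\tau.\tag{4}$$

## Appendix B. Basic Lemmas

### B.1. One stationary policy

Define

$$\ell=1+\nu b-b,\qquad M=\max\ell,\qquad \lambda=\theta h .$$

Let $u$ be $\sum_t(P^tr-\rho)$, shifted so that $\nu u=0$. Let $F(t)=\nu p^t\mathbf 1=\Pr(T>t)$ and $U(n)=\sum_{t<n}F(t)$.

The Poisson equations for $r$ and $k$, together with (4), give

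$$u=r-\rho+pu,\qquad\|u\|_\infty\le2\tau,\tag{5}$$

$$\ell=h+p\ell,\qquad\nu\ell=1,\qquad d\ell=1+\nu b,\qquad{\rm sp}(\ell)\le2\tau.\tag{6}$$

Stationarity reads $d=dp+h\nu$, so

$$dp^n=d-h\sum_{j<n}\nu p^j.\tag{7}$$

**Lemma B.1.** We have $\ell\ge0$, $0<\theta\le2$, $\lambda\le1$, and $M\ge\max\{1,1/\theta\}$. If $h>0$, then $\mathbb E_\nu T=1/h$ and $\mathbb E_dT=1/\lambda$. If $h=0$, then $\theta=\Pr_\nu(T=\infty)$. For every integer $j\ge1$,

$$\theta M\le1+(j+1)\tau\lambda+2^{1-j}.\tag{8}$$

*Proof.* Suppose $h>0$. A fall occurs almost surely from every state, so (6) gives $\ell(s)=h\,\mathbb E_sT$. Averaging over $\nu$ and $d$ gives the two expectations, and $\lambda\le1$ because $T\ge1$. By (7), $\Pr_d(T>n)\ge1-hn$. Hence $\mathbb E_dT\ge\sum_n(1-hn)_+\ge1/(2h)$, which gives $\theta\le2$.

Suppose $h=0$. Then $b\ge0$, and both $k$ and $b$ vanish on the recurrent class. Letting $t\to\infty$ in $\ell=p^t\ell$ gives $\ell(s)=(1+\nu b)\Pr_s(T=\infty)$. Averaging over $\nu$ identifies $\theta$.

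In both cases, $M\ge\nu\ell=1$ and $M\ge d\ell=1/\theta$. Since $\ell\ge0$, we have $\ell\le h+P\ell$. Iterating and using (4),

$$M\le j\tau h+1/\theta+2^{-j}M.$$

The case $j=1$ gives $\theta M\le2+2\tau\lambda$. Substituting this into the last term gives (8). ∎

### B.2. Dependence on the Reset Cost

**Lemma B.2.** The function $W_c$ is unique, and every $c$-optimal $\pi$ satisfies

$$W_c=u^\pi+c\,\ell^\pi\ge-2\tau.\tag{9}$$

Deterministic $c$-optimal policies $\pi_c$ can be chosen piecewise constant, with finitely many pieces. Both $W_c$ and $g(c)$ are continuous and piecewise affine in $c$, with derivatives $\ell^{\pi_c}$ and $-h^{\pi_c}$.

*Proof.* Let $W,W'$ be two solutions, with greedy policies $\pi,\pi'$. Their difference $D=W-W'$ satisfies $P_{\pi'}D\le D\le P_\pi D$. So the set where $D$ is maximal is closed under $\pi$, and the set where it is minimal is closed under $\pi'$. If the sets were disjoint, combining the policies would give two recurrent classes. Hence $D$ is constant, and $\nu D=0$ gives $D=0$.

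Both sides of the equality in (9) solve the Poisson equation of $\pi$ for $r-ck$, and both have $\nu$-mean $c$. They are therefore equal.

A deterministic $\pi$ is thus $c$-optimal exactly when $u^\pi+c\ell^\pi$ and $\rho^\pi-ch^\pi$ solve (1). This is a finite system of linear inequalities in $c$, so it defines a closed interval. These finitely many intervals cover $[0,\infty)$, which proves the remaining claims. ∎

Equation (1) and optional stopping give, for any policy, any initial distribution $\mu$, and any integrable stopping time $N\le T$,

$$\mathbb E\Big[\sum_{t<N}r(S_t,A_t)+W_c(S_N)\Big]\le\mu W_c+g(c)\,\mathbb EN.\tag{10}$$

Taking $\mu=\nu$ and $N=T\wedge H$ yields

$$J(\sigma)\le c+g(c)\,\mathbb E_\sigma[T\wedge H]+2\tau.\tag{11}$$

### B.3. A large Reset Cost forces survival

**Lemma B.3.** Let $\pi$ be $c$-optimal, with statistics $\ell,M,h$, and suppose $g(c)\ge0$. Define

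$$G=\{s:\ell(s)\ge M-4\tau h\},\qquad N=\min\{t\ge0:S_t\in G\cup\{\dagger\}\}.$$

For any history-dependent policy $\sigma$ and initial distribution $\mu$, put $q=\Pr(S_N\in G)$. Then

$$\mathbb EN\le4\tau,\qquad cMq\le c\,\mu\ell+12\tau .$$

*Proof.* Run the reset chain of $\pi$ from a maximizer $s^\circ$ of $\ell$. The process $X_t=M-\ell(S_t)$ is nonnegative and starts at zero. Its drift is at most $h$, because $P_\pi\ell\ge\ell-h$. If $\zeta$ is the exit time from $G$, then $\mathbb EX_{\zeta\wedge\tau}\le\tau h$, while $X_\zeta>4\tau h$. Hence $\Pr(\zeta\le\tau)\le1/4$. This also holds for $h=0$, when the probability is zero.

First let $\sigma$ be stationary. Let $\tilde\sigma$ follow $\pi$ on $G$ and $\sigma$ elsewhere. The previous paragraph gives $P^\tau_{\tilde\sigma}(s^\circ,G)\ge3/4$. Assumption 2.1, applied to $\tilde\sigma$, then gives $P^\tau_{\tilde\sigma}(s,G)\ge1/4$ for every $s$. The policies $\sigma$ and $\tilde\sigma$ agree until $G$ is reached, so $\mathbb EN\le4\tau$.

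In a finite MDP where every stationary policy reaches a given set almost surely, the maximal expected hitting time over all policies is attained by a stationary one (Bertsekas & Tsitsiklis, 1991). The bound therefore holds for every $\sigma$.

Since $g(c)\ge0$, we have $ch\le\rho\le1$. Equation (9) then gives $W_c\ge cM-6\tau$ on $G$. Apply (10), with $r\ge0$ and $g(c)\le1$:

$$q\,(cM-6\tau)\le\mu W_c+4\tau\le c\,\mu\ell+6\tau .\qquad∎$$

## Appendix C. Proof of the Episodic Return Formula (Theorem 3.1)

Iterating (5) gives $J(\pi)=\rho U(H)-\nu p^Hu$, so $|J(\pi)-\rho U(H)|\le2\tau$. It suffices to prove

$$\big|U(H)-\theta H/\psi(\lambda H)\big|\le17\tau.\tag{12}$$

**Case $h=0$.** Here $U(H)-\theta H=\sum_{t<H}\Pr(t<T<\infty)$. On this event, $S_t$ lies outside the recurrent class. By (4), the sum is at most $2\tau$.

**Case $\tau\lambda>1$.** Both terms in (12) lie in $[0,1/h]$, and $1/h<\theta\tau\le2\tau$.

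**Case $0<\tau\lambda\le1$.** Let $\bar\ell=\ell-1/\theta$, so that $dP^n\bar\ell=0$. Decomposing at the first fall gives

$$P^n=p^n+\sum_{j<n}p^jk\,\nu P^{n-1-j}.$$

By (7), $dp^jk=dp^j\mathbf 1-dp^{j+1}\mathbf 1=hF(j)$. By (6), $\nu p^j\ell=1-hU(j)$. Using (7) again,

$$dp^n\bar\ell=h\Big[U(n)/\theta-\sum_{j<n}\big(1-hU(j)\big)\Big].$$

Substituting these identities into $dP^n\bar\ell=0$ yields

$$U(n)=\theta n-\lambda\sum_{j<n}U(j)+\eta(n),\qquad \eta(n)=-\theta\sum_{j<n}F(j)\,\nu P^{n-1-j}\bar\ell .$$

By (4) and (8), $|\eta(n)|\le2\tau\theta M\le8\tau$.

Without $\eta$, the solution is $U_0(n)=(1-(1-\lambda)^n)/h$. Put $Z(n)=\sum_{j<n}(U(j)-U_0(j))$. Then

$$Z(n+1)=(1-\lambda)Z(n)+\eta(n),\qquad Z(0)=0,$$

so $|\lambda Z(n)|\le8\tau$. It follows that $|U(n)-U_0(n)|=|\eta(n)-\lambda Z(n)|\le16\tau$.

Finally,

$$0\le e^{-\lambda n}-(1-\lambda)^n\le ne^{-\lambda(n-1)}\lambda^2/2\le\lambda/2 .$$

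Replacing $(1-\lambda)^H$ by $e^{-\lambda H}$ thus changes $U_0(H)$ by at most $\theta/2\le1$. This proves (12). ∎

## Appendix D. Proofs for the Stationary Rules

We first record a fixed-point argument. The statistics $\rho^\pi,h^\pi,\theta^\pi$ are continuous in $\pi$, by (4) and Lemma B.1. The $c$-optimal policies form a nonempty product of simplices, and this set has a closed graph in $c$ by Lemma B.2.

For any continuous real function $f$, the correspondence

$$c\mapsto\{f(\pi,c):\pi\text{ is $c$-optimal}\}$$

therefore has a closed graph and nonempty interval values. By Kakutani's theorem, it has a fixed point in any compact interval that it maps into itself.

### D.1. Frequency Target (Theorem 3.2)

The policy with zero fall frequency shows that $g(c)\ge0$ for all $c$. Hence $ch^\pi\le1$ for every $c$-optimal $\pi$. The fixed-point argument applies to $f=\max\{0,c+h^\pi-\epsilon\}$ on $[0,1+1/\epsilon]$, and it produces a rest point.

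At any rest point, (11) gives $J^*\le c+Hg(c)+2\tau$. Since $ch=c\epsilon$,

$$H\rho=Hg(c)+cz\ge\min\{1,z\}\,(J^*-2\tau).$$

Since $\psi$ is increasing and $Hh\le z$, we also have $\Phi(\pi)\ge H\rho\,(1-e^{-\theta z})/z$. Combining these bounds with Theorem 3.1 proves the claim. ∎

### D.2. Matched Reset Cost (Theorem 3.3)

The function $C$ is continuous, nonnegative, and bounded. The fixed-point argument with $f=C(\pi)$ gives a matched policy.

Fix any matched $\pi$, and write $c=C(\pi)$, $g=g(c)$, $x=x^\pi$, and $\Phi=\Phi(\pi)$.

**Tangent inequality.** Direct differentiation gives

$$\psi(y)-y\psi'(y)=\Big(\frac{y/2}{\sinh(y/2)}\Big)^2 .$$

The right side is positive and decreasing, and the left side has derivative $-y\psi''(y)$. Hence $\psi$ is convex, and $\psi'\ge\psi'(0)=1/2$.

By the definitions, $\theta Hg=\theta H\rho-cx=\Phi\,(\psi(x)-x\psi'(x))$. Thus $g\ge0$, and convexity gives

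$$\theta Hg+cy\le\Phi\,\psi(y)\qquad\text{for all }y\ge0.\tag{13}$$

In particular, $\theta Hg\le\Phi\le2c$.

**Survival inequality.** Take any policy $\sigma$ started from $\nu$, and let $N,q$ be as in Lemma B.3. Since $M\ge1/\theta$ and $\nu\ell=1$, the lemma gives $c(q-\theta)\le12\tau\theta$. Combining this with $\theta Hg\le2c$,

$$Hg\,(q-\theta)_+\le24\tau.\tag{14}$$

**Proof of (a).** We have $T\wedge H\le N+H\,\mathbb 1\{S_N\in G\}$. By (11), (14), and (13) at $y=1$,

$$J(\sigma)\le c+Hgq+6\tau\le c+\theta Hg+30\tau\le\psi(1)\Phi+30\tau .$$

Since $1/\psi(1)=1-1/e$ and $30(1-1/e)<19$, Theorem 3.1 gives (a).

**Proof of (b).** Let $\sigma$ be stationary. Mark its statistics with primes, and put $y=\lambda'H$. From $\rho'\le g+ch'$, (13), and (14),

$$\Phi(\sigma)\le\frac{\theta'Hg+cy}{\psi(y)}\le\Phi+24\tau+\frac{Hg\,(\theta'-q)}{\psi(y)}.\tag{15}$$

Optional stopping in $\ell'=h'+p_\sigma\ell'$ gives

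$$1=h'\,\mathbb EN+\mathbb E\,\ell'(S_N)\le4\tau h'+M'q .$$

Multiplying by $\theta'$ and applying (8),

$$\theta'-q\le(j+5)\tau\lambda'+2^{1-j}.$$

Take $j=\lceil\log_2(H/\tau)\rceil$. Since $g\le1$ and $\psi(y)\ge\max\{1,y\}$, the last term of (15) is at most $(j+7)\tau$. Applying Theorem 3.1 to both policies gives $J(\sigma)\le J(\pi)+(j+69)\tau$, which proves (b). ∎

## Appendix E. Proof for the Scheduled Reset Cost (Theorem 3.4)

Write $\ell_c,M_c,h_c,G_c$ for the objects associated with $\pi_c$. The two choices of weight are $w_c=M_c$ and $w_c=1$. In both cases, $h_c\le1\le w_c\le M_c$.

**The schedule.** We have $g(c_0)\ge0$. If $g(c_n)\ge0$, then (3) determines a unique $c_{n+1}\in[c_n,c_n+1]$, and

$$g(c_{n+1})=g(c_n)-\int_{c_n}^{c_{n+1}}h_c\,dc\ \ge\ g(c_n)-\int_{c_n}^{c_{n+1}}w_c\,dc=0 .$$

By induction, the schedule is well defined, $c_H\le H$, and $g\ge0$ on $[0,c_H]$.

**Telescoping.** At time $t$, put $n=H-1-t$ and $I_t=[c_n,c_{n+1}]$. Let $\mathcal F_t$ be the history up to $S_t$. On $\{T>t\}$, equations (1) and (3) and Lemma B.2 give

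$$
\begin{aligned}
\mathbb E\big[r(S_t,A_t)+W_{c_n}(S_{t+1})\mid\mathcal F_t\big]&\le W_{c_n}(S_t)+g(c_n)\\
&=W_{c_{n+1}}(S_t)+\int_{I_t}\big(w_c-\ell_c(S_t)\big)\,dc .
\end{aligned}
$$

Summing over $t$, every policy $\sigma$ satisfies

$$J(\sigma)+\mathbb EW_0(S_H)\le c_H+R(\sigma),\tag{16}$$

where

$$R(\sigma)=\sum_{t<H}\mathbb E\Big[\mathbb 1\{T>t\}\int_{I_t}\big(w_c-\ell_c(S_t)\big)\,dc\Big].$$

Equality holds in (16) for $\sigma_{\rm sch}$. Also, $|W_0|\le2\tau$ by (5) and (9).

Define $\delta(c)=\min\{2\tau,12\tau/c\}$. Then $\int_0^H\delta(c)\,dc\le12\tau(1+\ln H)\le12\tau\Lambda$.

**Lower bound.** If $w_c=M_c$, then $R\ge0$. If $w_c=1$, apply Lemma B.3 to the policy that never falls, for which $q=1$. Together with ${\rm sp}(\ell_c)\le2\tau$, this gives $M_c\le1+\delta(c)$, so $R\ge-12\tau\Lambda$. In either case, $J(\sigma_{\rm sch})\ge c_H-14\tau\Lambda$.

**Upper bound.** Fix any $\sigma$. On $\{T>t\}$, let $q_{t,c}$ be the conditional probability, given $\mathcal F_t$, of visiting $G_c$ at or after time $t$ and before falling. Lemma B.3 applies to the continuation of $\sigma$ from $S_t$. Together with $w_c\le M_c$ and ${\rm sp}(\ell_c)\le2\tau$, it gives

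$$w_c-\ell_c(S_t)\le w_c\,(1-q_{t,c})+\delta(c).$$

By Markov's inequality and the same lemma, from any history the set $G_c\cup\{\dagger\}$ is reached within $8\tau$ steps with probability at least $1/2$. With $K=8\tau\lceil\log_2H\rceil$, it follows that

$$1-q_{t,c}\le\Pr(T\le t+K\mid\mathcal F_t)+1/H .$$

The right side does not depend on $c$, and $\int_{I_t}w_c\,dc\le1$. Therefore

$$R(\sigma)\le\sum_{t<H}\Pr(t<T\le t+K)+1+12\tau\Lambda .$$

Each value of $T$ is counted for at most $K$ indices $t$, so the sum is at most $K\le8\tau\Lambda$. Hence $R(\sigma)\le21\tau\Lambda$, and (16) gives $J(\sigma)\le c_H+23\tau\Lambda$. ∎

## Appendix F. Proofs for the Worst-Case Evaluation

An action written $(r,k)$ gives reward $r$, falls with probability $k$, and otherwise leaves the state unchanged.

### F.1. Proposition 4.1

Repeating $(r,k)$ earns at most $\min\{rH,r/k\}$. Consider the actions *walk* $(r_0,0)$ and *sprint* $(r_1,H^{-1/2})$. Walking first and sprinting for the last $\lceil H^{3/4}\rceil$ steps shows that

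$$J^*\ge(1-o(1))\big(r_0H+r_1\sqrt H\big),\tag{17}$$

uniformly in $r_0$ and $r_1$.

**Part 1.** If $c\ge H^{1/4}$, use the actions $(0,0)$ and $(1/2,H^{-1/4})$. The first is uniquely $c$-optimal and earns zero, while $J^*\ge(1-o(1))H^{1/4}/2$.

If $c<H^{1/4}$, use walk and sprint with $r_0=1/2$ and $r_1=1$. For $H\ge16$, sprint is uniquely $c$-optimal. It earns at most $\sqrt H$, while $J^*\ge H/2$.

**Part 2.** Repeating $(r,k)$ has discounted value $r/(1-\gamma+\gamma k)$. Walk and sprint therefore tie when

$$r_1=\frac12,\qquad r_0=\frac{1-\gamma}{2(1-\gamma+\gamma H^{-1/2})}.$$

Change $r_1$ by $\pm1/H$, breaking the tie toward walk if $r_0H\le\sqrt H/2$ and toward sprint otherwise. The discount-optimal policy then earns at most $(1+o(1))\min\{r_0H,\sqrt H/2\}$. Comparing with (17) proves the claim.

**Part 3.** Take $r_0=(\psi(1)-\psi'(1))/\sqrt H$ and $r_1=r_0+\psi'(1)$. These lie in $[0,1]$ for large $H$, since $\psi'(1)<1$. A stationary policy with fall probability $y/H$ has mean reward

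$$\big(\psi(1)+\psi'(1)(y-1)\big)/\sqrt H\le\psi(y)/\sqrt H .$$

Hence $\Phi\le\sqrt H$ and $J\le\sqrt H+19$. By (17), $J^*\ge(1-o(1))\psi(1)\sqrt H$. ∎

### F.2. Proposition 4.2

The states are $s_0$, which is initial, and $s_1$. The *reckless* action at $s_0$ moves to $s_1$ with probability $\theta_0$ and falls otherwise. In both constructions, for large $H$, every action leads to $s_1$ with probability at least $\min\{\theta_0,1/2\}$. Thus $\tau$ is bounded.

A reckless policy with fall probability $k$ at $s_1$ has $h=d(s_0)=k/(\theta_0+k)$. For $k_\epsilon=\theta_0\epsilon/(1-\epsilon)$, this gives $h=\epsilon$, and Lemma B.1 gives

$$1/\theta^\pi=\epsilon+(1-\epsilon)^2/\theta_0\ \to\ 1/\theta_0 .$$

**Case $z<1$.** The only action at $s_0$ is reckless, with reward $0$. The actions at $s_1$ are $(0,0)$ and $(1,H^{-1/2})$.

At $c=\theta_0\sqrt H$, equation (1) holds with $g=0$ and $W_c(s_1)=\sqrt H$, and both actions are maximizers. The mixture with fall probability $k_\epsilon$ is therefore a rest point. It earns

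$$\theta_0\sqrt H\big(1-(1-k_\epsilon)^{H-1}\big).$$

Always taking the second action earns $(1-o(1))\theta_0\sqrt H$.

**Case $z\ge1$.** At $s_0$, the reckless action has reward $1$, and a *careful* action has reward $0$ and moves to $s_1$ surely. The actions at $s_1$ are $(1/2,0)$ and $(1/2,k_\epsilon)$.

Every stationary policy has $\rho=1/2+d(s_0)(r_\pi(s_0)-1/2)$, with $d(s_0)\le\epsilon$. The unique maximizer is reckless at $s_0$ and risky at $s_1$. It is a rest point with $c=0$, and it earns

$$(1+o(1))\,H(1-e^{-\theta_0z})/(2z).$$

The careful, safe policy earns $(H-1)/2\ge J^*-1$. Theorem 3.3(b) then gives the statement about matched policies.

In both cases, the limit superior of $J(\pi)/J^*$ is at most the claimed value. Theorem 3.2 gives the matching lower bound. ∎

### F.3. Proposition 4.3

Let $\beta=2^{-1/\tau}$, so that $1/(1-\beta)\le2\tau$. Put $L_m=(\beta^{-m}-\beta)/(1-\beta)$. Let $n$ be the largest integer with $L:=L_n\le H$. We have $L_{n+1}=L/\beta+1\le3L$ and $H<L_{n+1}\le2\tau\,2^{(n+1)/\tau}$. Hence

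$$1\le H/L<3,\qquad n\ge\tau\log_2(H/\tau)-2\tau\ge2\tau .$$

The states are $0,\dots,n$, and $0$ is initial. There are two kinds of action.

- *Stay* is available only at $0$ and equals $(1,1/L)$.
- *Climb* is available everywhere and has reward $1-1/H$. From $j<n$, it moves to $j+1$ with probability $\beta$ and to $0$ otherwise. From $n$, it falls.

Every transition of the reset MDP leads to $0$ with probability at least $1-\beta$. This verifies Assumption 2.1.

Under climb, the mean time to reach $j$ from $0$ is $m_j=(\beta^{-j}-1)/(1-\beta)$, so $\mathbb E_0T=m_n+1=L$. Both deterministic policies therefore have fall frequency $1/L$. Stay has the larger average reward, so it is the unique $c$-optimal policy for every $c$. It has $\theta=1$ and $\Phi({\rm stay})=L(1-e^{-H/L})$.

Under climb, $d(j)=\beta^j(1-\beta)/(1-\beta^{n+1})$ and $\mathbb E_jT=L-m_j$. Thus $\mathbb E_dT=L-\Delta$, where

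$$\Delta=\sum_{j=0}^n\frac{1-\beta^j}{1-\beta^{n+1}}\ge n-2\tau,\qquad\Delta<L .$$

By Lemma B.1, climb has $\lambda=1/(L-\Delta)\ge(1+\Delta/L)/L$. Its smaller reward costs at most $L/H\le1$ in $\Phi$. Consequently,

$$\Phi({\rm climb})-\Phi({\rm stay})\ge Le^{-3}\big(1-e^{-\Delta/L}\big)-1\ge\frac{\Delta}{41}-1 .$$

Since $\Delta\ge\tau\log_2(H/\tau)-4\tau$, applying Theorem 3.1 to both policies completes the proof. ∎
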